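# A SCALAR PROOF OF THE MINIMAX THEOREM FOR SPECTRAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A spectral optimizer turns an inexact gradient into a direction of spectral norm at most one. Anonymous (2026) found the least worst-case loss of linearized descent that a Lipschitz update rule can achieve, and showed that calibrated clipping attains it. How much matrix analysis does this theorem need? We prove it at full strength by an entrywise argument. In the singular bases of the observation, each clipped entry lies between the unclipped entry and the entry of any feasible matrix. This one fact gives both the clipping formula and the sharp upper bound. A single input gives the lower bound in both regimes. The same coordinates simplify the companion theorem on input precision, since plain Newton–Schulz iteration already attains the optimal loss and clipping never has to be computed. The shorter argument also closes the one-bit gap in that theorem, in second-order polynomial bit time.

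## 1 INTRODUCTION

Under a spectral-norm constraint, the steepest descent direction is the polar factor of the gradient (Bernstein & Newhouse, 2024). The polar factor is discontinuous and gradients are known only approximately, so a stable update must give up some descent.

Anonymous (2026), called the *source paper* below, measures this sacrifice exactly. Its main theorem (Theorem 1 there) gives the minimax loss in terms of the rank, the error radius, and the allowed Lipschitz constant. Its computational counterpart (Theorem 4 there) locates, to within one bit, the input precision needed for a prescribed loss. We ask: *can both theorems be proved one matrix entry at a time?*

They can, because a diagonal observation makes the update diagonal too. The unknown gradient and its polar factor need not be diagonal. All that matters is that the entries of the polar factor lie in $[-1,1]$ and that their squares sum to the rank. This gives two contributions.

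- We give a *scalar proof of the exact minimax formula* (Theorem 1), including the optimal rule and its explicit form. The loss bound needs no variational inequality and no auxiliary maximization. The lower bound evaluates one input, given by the same formula in both regimes.
- We give a *shorter proof of the precision theorem, with an exact answer* (Theorem 2). It uses one Newton–Schulz recurrence on the observation itself, with no symmetric dilation, matrix absolute values, or approximation of the clipping map.

### 1.1 Comparison with related work

**The minimax theorem.** The problem, the formula, and the optimal threshold are due to the source paper, whose proof is the only earlier one we know. That proof is already short. It verifies a variational inequality for clipping, applies Cauchy–Schwarz to two terms, and maximizes a quadratic in the distance between the update and the polar factor. We replace these three steps by an ordering of three real numbers and the inequality $4ab\le(a+b)^2$. Its lower bound averages over two opposite inputs and chooses their scale separately in the two regimes. We use the same hard family, but fix the sign in advance and read the scale off the threshold.

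**Projection as approximate linear optimization.** Clipping is an instance of quadratic smoothing (Nesterov, 2005). Its description as a projection is well known; Yi (2026), for example, derives it from von Neumann's trace inequality. Woodstock (2026) bounds the linear suboptimality of a projection without noise. Our inequality (5) can also be read as the one-step case of the tight proximal-point bound of Taylor et al. (2017), started at $(H-G)/\tau$. We use none of these results.

**Finite Newton–Schulz iteration.** The iteration goes back to Kovarik (1970) and Björck & Bowie (1971). Shah (2024) studies it in finite precision for the matrix sign function. Li & Tsuchiya (2026) treat its truncation as a useful smoothing, with geometrically growing slope and geometrically decaying error. We adopt that viewpoint, and our scalar estimates (6) are of the same kind as theirs. What we add is the sharp loss bound under observation error. The source paper instead runs two recurrences on shifted dilations to approximate clipping, controls the norms of the rounded iterates by induction, and rescales the result. We keep its method of propagating rounding errors through a Lipschitz bound, and its lower bound on precision.

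## 2 Minimax descent from an entrywise comparison

**Notation and information model.** Let $\mathbb M=\mathbb R^{d_1\times d_2}$, with $k=\min(d_1,d_2)$, $d=d_1+d_2$, and $\langle A,B\rangle=\sum_{i,l}A_{il}B_{il}$. The Frobenius, spectral, and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, and $\|\cdot\|_*$. The feasible set and the descent loss are

$$K=\{D\in\mathbb M:\|D\|_{\rm op}\le1\},\qquad \mathcal E(G,D)=\|G\|_*-\langle G,D\rangle .$$

If $G=\sum_i\sigma_iu_iv_i^\top$ is an SVD and $\operatorname{rank}G\le r$, the polar factor $P=\sum_{\sigma_i>0}u_iv_i^\top$ satisfies

$$P\in K,\qquad \|P\|_F^2\le r,\qquad \mathcal E(G,D)=\langle G,P-D\rangle. \tag{1}$$

Let $\mathcal S_L$ consist of all maps $\mathbb M\to K$ that are $L$-Lipschitz in Frobenius norm, and put

$$\mathfrak M_r(L,\delta)=\inf_{S\in\mathcal S_L}\ \sup_{\substack{\operatorname{rank}G\le r\\ \|G-H\|_F\le\delta}}\mathcal E(G,S(H)).$$

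For $\tau>0$, let $C_\tau(H)$ be the point of $K$ nearest to $H/\tau$ in Frobenius norm. Like the source paper, we use the textbook fact that Euclidean projection onto a nonempty closed convex set is single-valued and 1-Lipschitz (Bauschke & Combettes, 2017). Thus $C_\tau\in\mathcal S_{1/\tau}$.

**Theorem 1** (Minimax loss; Anonymous, 2026, Theorem 1). *Let $1\le r\le k$, $L>0$, and $\delta\ge0$. Then*

$$\mathfrak M_r(L,\delta)=\begin{cases}\dfrac{(\sqrt r+L\delta)^2}{4L},&L\delta\le\sqrt r,\\[2mm] \sqrt r\,\delta,&L\delta\ge\sqrt r.\end{cases} \tag{2}$$

*An optimal rule is $C_\tau$ for $\tau=\max\{1/L,\delta/\sqrt r\}$. For an SVD $H=U\operatorname{diag}(\sigma_i(H))V^\top$, it is given by*

$$C_\tau(H)=U\operatorname{diag}\big(\min\{\sigma_i(H)/\tau,1\}\big)V^\top. \tag{3}$$

*Proof idea.* When $H$ is diagonal, clipping moves each entry of $H/\tau$ toward the corresponding entry of $P$ without passing it. Applying $4ab\le(a+b)^2$ entrywise then bounds the loss by $\|G-H+\tau P\|_F^2/(4\tau)$. Conversely, every rule starts at $H=0$ with nonpositive alignment along some rank-$r$ direction, and the Lipschitz condition limits how fast that alignment can grow. The complete proof is in Appendix B. □

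## 3 Exact input precision from one Newton–Schulz recurrence

We use the oracle model of the source paper. The unknown $G$ satisfies $\|G\|_{\rm op}\le1$ and $\operatorname{rank}G\le r$. A request of precision $p$, written in unary, returns any dyadic matrix $H$ with $\|G-H\|_F\le2^{-p}$. Binary fractions are written out explicitly, and $\ell(p)$ bounds the length of the answer. A running time polynomial in $d$, $n$, and $\ell(p)$, with $p$ polynomially bounded in $d$ and $n$, is second-order polynomial in the sense of Kawamura & Cook (2012).

Let $p^*_{\rm desc}(n,r)$ be the least $p$ such that some procedure, using only requests of precision at most $p$, always returns a rational $D\in K$ with $\mathcal E(G,D)\le2^{-n}$.

**Theorem 2** (Exact descent precision). *For all integers $n\ge1$ and $1\le r\le k$,*

$$p^*_{\rm desc}(n,r)=\big\lceil n+\tfrac12\log_2r\big\rceil .$$

*A deterministic algorithm attains this precision with one query and $O(n+\log r)$ matrix products, in second-order polynomial bit time and with no assumption on singular-value gaps. No smaller precision suffices, even for adaptive randomized procedures that need only succeed with probability $2/3$ on each input.*

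*Proof idea.* Lemma 3 below shows that exact Newton–Schulz iteration meets the tolerance, with a positive margin whenever $H\ne0$. A nonzero answer of length $\ell(p)$ has an entry of magnitude at least $2^{-\ell(p)}$, so the margin covers rounding to polynomially many bits. Appendix C.2 contains the details and the lower bound. □

Theorem 2 implies Theorem 4 of the source paper, whose upper bound is one bit larger. To state the lemma, write $N(X)=\frac32X-\frac12XX^\top X$ for the Newton–Schulz map and $N^j$ for its $j$-fold composition.

**Lemma 3** (Descent loss of Newton–Schulz). *Let $\tau>0$, let $j\ge0$ be an integer, and put $a=(3/2)^j$. Suppose that $X=H/(a\tau)$ lies in $K$. Then $N^j(X)\in K$, and every $G$ of rank at most $r$ satisfies*

$$\mathcal E\big(G,N^j(X)\big)\le\frac{\|G-H\|_F^2}{2\tau}+\frac{r\tau}2-\frac\tau6\|X\|_{\rm op}^3. \tag{4}$$

Appendix C.1 proves the lemma.

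**Why clipping can be skipped.** If $\|G-H\|_F\le\delta$ and $\tau=\delta/\sqrt r>0$, the right side of (4) is at most $\sqrt r\,\delta$. This is the least value that (2) takes for any $L$, so computing $C_\tau$ could not improve the guarantee. We therefore neither use nor reprove the source paper's Lemma 5 on approximating $C_\tau$.

## 4 Conclusion

In the singular bases of the observation, sharp bounds on descent loss are sums of scalar inequalities. For clipping, the inequality follows from the order of three numbers and gives the minimax theorem. For Newton–Schulz iteration, it follows from two bounds on a cubic and gives the exact input precision.

## A Overview

Appendix B is the entire proof of the minimax theorem. Appendix C proves Lemma 3 and Theorem 2. Neither appendix depends on the other.

Multiplying all matrices on the left and right by fixed orthogonal matrices preserves $K$, ranks, norms, and inner products, and commutes with $C_\tau$ and $N$. In proving (3) and the loss bounds, we may therefore take $H$ rectangular diagonal with nonnegative entries. Every entry of a matrix in $K$ lies in $[-1,1]$.

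## B PROOF OF THEOREM 1

*Proof.* With $\tau=\max\{1/L,\delta/\sqrt r\}$, both branches of (2) equal $m=(\delta+\tau\sqrt r)^2/(4\tau)$, and $C_\tau\in\mathcal S_L$.

*Upper bound.* Take $H$ nonnegative diagonal, and define $D\in K$ by $D_{il}=\min\{H_{il}/\tau,1\}$. For every $Z\in K$ we have $Z_{il}\le1$, so

$$D_{il}\ \text{ lies between }\ H_{il}/\tau\ \text{ and }\ Z_{il}.$$

Hence $D$ is at least as close to $H/\tau$ as $Z$ is. Thus $D=C_\tau(H)$, which is (3). Taking $Z=P$ gives $P_{il}-D_{il}=\theta_{il}(P_{il}-H_{il}/\tau)$ with $0\le\theta_{il}\le1$. Since $4\theta ab\le(a+b)^2$ for real $a,b$ and $0\le\theta\le1$, (1) yields

$$4\tau\,\mathcal E(G,D)=\sum_{i,l}4\theta_{il}\,G_{il}(\tau P_{il}-H_{il})\le\|G-H+\tau P\|_F^2\le(\delta+\tau\sqrt r)^2=4\tau m. \tag{5}$$

*Lower bound.* Given $S\in\mathcal S_L$, let $Q=\pm\operatorname{diag}(1,\dots,1,0,\dots,0)$ have rank $r$, with the sign chosen so that $\langle Q,S(0)\rangle\le0$. Take

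$$G=gQ,\qquad H=hQ,\qquad g=\tfrac12(\tau+\delta/\sqrt r),\qquad h=\tfrac12(\tau-\delta/\sqrt r)\ge0 .$$

Then $\|G-H\|_F=\delta$ and

$$\langle Q,S(H)\rangle\le\|Q\|_F\|S(H)-S(0)\|_F\le rLh=rh/\tau,$$

where the equality holds because $L=1/\tau$ or $h=0$. Therefore $\mathcal E(G,S(H))\ge rg(1-h/\tau)=rg^2/\tau=m$. □

## C Newton–Schulz estimates and proof of the precision theorem

### C.1 Proof of Lemma 3

*Proof.* The map $N$ acts on singular values by $F(x)=\frac32x-\frac12x^3$. For $0\le x\le1$,

$$x\le F(x)\le\tfrac32x,\qquad 0\le1-F(x)=(1-x)^2(1+x/2)\le(1-x)^{3/2},$$

where the last step uses $\sqrt{1-x}\le1-x/2$. In particular $N(K)\subseteq K$. By induction on $j$, the numbers $z=F^j(x)$ and $y=ax$ satisfy

$$x\le z\le y,\qquad 0\le1-z\le(1-x)^a\le e^{-y}. \tag{6}$$

With the convention $0\ln0=0$, it follows that

$$y(1-z)\le-(1-z)\ln(1-z)=z-\sum_{s\ge2}\frac{z^s}{s(s-1)}\le z-\frac{z^2}2-\frac{x^3}6 .$$

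For any real $g$ and any $v\le1$, this inequality and $y\ge z$ give

$$\begin{aligned}
g(v-z)&\le\tfrac12(g-y)^2+\tfrac12(v-z)^2+y(v-z)\\
&=\tfrac12(g-y)^2+\tfrac12v^2-(y-z)(1-v)+\big[y(1-z)-z+\tfrac12z^2\big]\\
&\le\tfrac12(g-y)^2+\tfrac12v^2-\tfrac16x^3 .
\end{aligned}$$

Take $H$ nonnegative diagonal, and let $g,v,x,y,z$ be corresponding entries of $G/\tau$, $P$, $X$, $H/\tau$, and $N^j(X)$. Off the diagonal, $x=y=z=0$, so the inequality applies to every entry. Sum over the entries, multiply by $\tau$, and use (1) to obtain (4). □

### C.2 Proof of Theorem 2

*Proof.* Put $\varepsilon=2^{-n}$.

*Lower bound* (as in the source paper). Suppose that all requests have precision at most $p$, where $0\le p<n+\frac12\log_2r$. Let $Q$ be diagonal with $r$ ones and all other entries zero, and let $G_\pm=\pm2^{-p}Q/\sqrt r$. Both inputs are admissible, and the same encoding of zero is a valid answer to every request for either one. The output then has the same distribution on both inputs. For every $D$,

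$$\mathcal E(G_+,D)+\mathcal E(G_-,D)=2\sqrt r\,2^{-p}>2\varepsilon .$$

No output succeeds on both inputs, so one of them has success probability at most $1/2$.

*Upper bound.* Query $H$ once at precision $p=n+\min\{s\in\mathbb Z_{\ge0}:4^s\ge r\}$, and put $\tau=\varepsilon/r$. Then $\|G-H\|_F^2\le r\tau^2$ and $\|H\|_{\rm op}\le2$. Let $j$ be the least integer with $a=(3/2)^j\ge2/\tau$. Set $X=H/(a\tau)\in K$ and $\mu=\max_{i,l}|X_{il}|\le\|X\|_{\rm op}$. Lemma 3 gives

$$\mathcal E\big(G,N^j(X)\big)\le\varepsilon-\tau\mu^3/6. \tag{7}$$

If $H=0$, return $N^j(X)=0$. Otherwise put

$$\eta=\frac{\tau\mu^3}{6r\,3^j}\in(0,1).$$

For $A\in K$, obtain $R(A)$ by rounding each entry of $(1-\eta)A$ to a nearest integer multiple of $\eta/d$. The rounding error has Frobenius norm at most $\eta$. Hence $R(A)\in K$ and $\|R(A)-A\|_{\rm op}\le2\eta$. Compute

$$X_0=X,\qquad X_{t+1}=R(N(X_t)),$$

and return $X_j$. Every iterate is rational and lies in $K$.

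Changing one factor at a time in $AA^\top A$ shows that $\|N(A)-N(B)\|_{\rm op}\le3\|A-B\|_{\rm op}$ for $A,B\in K$. The errors $e_t=\|X_t-N^t(X)\|_{\rm op}$ thus satisfy $e_0=0$ and $e_{t+1}\le3e_t+2\eta$, so $e_j\le(3^j-1)\eta$. Rounding therefore increases the loss by at most

$$\|G\|_*\,e_j\le r\,3^j\eta=\tau\mu^3/6 .$$

Together with (7), this gives $\mathcal E(G,X_j)\le\varepsilon$.

*Bit time.* The algorithm uses $2j=O(n+\log r)$ matrix products. Put $b=n+\log d+\ell(p)$. The entries of $X_0$ have a common denominator of $O(b)$ bits, so $\mu$ and $\eta$ are rationals of $O(b)$ bits. The entries of later iterates are multiples of $\eta/d$ in $[-1,1]$. Each step is therefore exact arithmetic on integers of $O(b)$ bits. The total time, including writing the request, reading the answer, and writing the output, is polynomial in $d$, $n$, and $\ell(p)$. □

**Working precision.** The rounding grid above depends on the length of the oracle answer. Requesting one extra bit, as the source paper does, removes this dependence. The right side of (4) is then at most $5\varepsilon/8$, so $\eta=\varepsilon/(4r\,3^j)$ suffices and the rounded iterates have $O(n+\log d)$ bits per entry.
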